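# Estimating and Comparing the Risks of Subset Selection Procedures by Data Perturbation: Sharp Rates on Average over the Gaussian Noise Level

Claude

*Autonomous unpublished manuscript*

## Summary

Data perturbation is used to estimate the risk of a modeling procedure and to choose among procedures. For subset selection, no method can estimate the risk uniformly well, since a near tie between two models can decide its value. We show that this obstacle is confined to a small set of noise levels, whatever the design, mean and model space.

We consider global minimizers of penalized least squares, with Gaussian errors of known variance $\sigma^2$ and a penalty proportional to $\sigma$. Errors are averaged as $\sigma$ ranges over a factor of two. Suppose the risk is at most of order $B\sigma^2$ on a slightly larger range. Then the loss is within $O(B^{3/4}\sigma^2)$ of the risk. Two perturbed fits estimate the risk to the same accuracy, apart from a term of order $\sqrt n\,\sigma^2$ that cancels in comparisons. Among $K\le e^B$ procedures, the one with the smallest estimate has excess risk $O(B^{3/4}(\log K)^{1/4}\sigma^2)$. Specially constructed model spaces show that none of these three rates can be improved. We also bound the oscillation of the risk as a function of the penalty coefficient, sharply when $B$ is of order $n$.

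**Keywords:** Data perturbation; information criterion; minimax rate; modeling uncertainty; nonconvex penalty

## 1 Introduction

The performance of a regression fit depends on how its model was chosen. An assessment should therefore use the risk of the whole procedure, with the search for a model included. Data perturbation was designed for this purpose [5, 19, 14]. Zhang and Shen [20] asked how large the perturbation should be, and whether the estimated risk identifies the best penalty coefficient of an information criterion. Their analysis assumes that the model space contains the true model and that underfitting models are well separated from it. We study both questions without these assumptions, for Gaussian errors.

Much is known under convexity. Chatterjee [6] proved that the loss of least squares over a convex set concentrates, and van de Geer and Wainwright [17] sharpened this and covered convex penalties. Such fits are Lipschitz in the data, so Stein's estimate of their risk is accurate [1].

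Subset selection is discontinuous, and its degrees of freedom contain boundary terms [11]. Tian [16] estimated its prediction error by adding noise and proved consistency under further assumptions. The coupled bootstrap [12] is unbiased for the risk at a raised noise level, and antithetic perturbations reduce its variance [9]. Unbiasedness does not give accuracy, however. Leeb and Pötscher [8] showed that the risks of shrinkage-type estimators cannot be estimated uniformly consistently. For subset selection, the error can be as large as the risk even when the risk diverges (Example 1).

We show that such failures are rare, and we determine the order of the error that remains after averaging over the noise level. The penalty is scaled in proportion to $\sigma$, which makes the loss of any global minimizer monotone in $\sigma$. With this scaling and averaging, we obtain matching upper and lower bounds for three problems: the concentration of the loss, the estimation of risk differences, and the selection of a procedure with nearly the smallest risk. The upper bounds hold for arbitrary nonconvex penalties. They depend on the size of the risk, and not on the number of observations, predictors or models.

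The proofs of the upper bounds are short. They treat the loss as the derivative of a concave function that concentrates. This device is standard for spin glasses [13] and parallels the relation between mutual information and Bayes error [7]. The tail bounds use the link between infimal convolution and Gaussian concentration [2, 3].

Section 2 studies the risk and its estimation. Section 3 treats the selection of a procedure and the shape of the risk curve. Section 4 gives the examples behind the lower bounds, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 The Risk of a Modeling Procedure and Its Estimation

### 2.1 Loss, risk and the noise level

Let
$$Y=\mu+\sigma Z,\qquad Z\sim N(0,I_n),$$
where $\mu\in\mathbb R^n$ is unknown and $\sigma$ is known. Let $h:\mathbb R^n\to[0,\infty]$ be lower semicontinuous and finite somewhere. Put
$$C_\sigma(y)=\min_\theta\{\|y-\theta\|^2+\sigma h(\theta)\},\tag{1}$$
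and let $\hat\theta_\sigma(y)$ be a minimizer. The loss and the risk are
$$L(\sigma,z)=\|\hat\theta_\sigma(\mu+\sigma z)-\mu\|^2,\qquad R(\sigma)=E\,L(\sigma,Z).$$
We write $L(\sigma)$ for $L(\sigma,Z)$. The minimizer is almost surely unique, so ties do not affect the risk.

The main case is least squares after selection by an information criterion. Let $\mathcal M$ be a finite collection of models, and let $P(M)$ project onto the span of the predictors in $M$. The criterion is
$$IC_\lambda(M)=\|Y-P(M)Y\|^2+\lambda\sigma^2|M|.\tag{2}$$
This is (1) with $h(\theta)=\kappa\min\{|M|:M\in\mathcal M,\ P(M)\theta=\theta\}$ and $\kappa=\lambda\sigma$. Unless stated otherwise, $\kappa$ is held fixed when $\sigma$ varies.

**Example 1.** Take $\sigma=1$ and $\lambda>2$. Let $\mathcal M$ consist of the empty and the saturated model, and let $\|\mu\|^2=(\lambda-1)n$. The saturated model is chosen when $\|Y\|^2>\lambda n$, which has probability tending to $1/2$. The loss is then about $n$, and otherwise it is $(\lambda-1)n$. Increasing $\|\mu\|$ by one changes the selection probability by a constant, and hence changes the risk by order $n$. No test detects this change with vanishing error. Thus the loss does not concentrate, and the risk cannot be estimated to within $o(n)$.

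The tie in Example 1 disappears when $\sigma$ moves by much more than $n^{-1/2}$. A general model space can produce exponentially many ties. The following deterministic inequality controls all of them at once.

**LEMMA 1.** *Let $\sigma<\sigma'$ and $b=1/\sigma-1/\sigma'$. For all $z,z'\in\mathbb R^n$,*
$$\sqrt{L(\sigma,z)}\le\sqrt{L(\sigma',z')}+\frac2b\,\|z-z'\|.$$

Although the root loss is discontinuous, a Lipschitz function of the errors lies between its values at any two noise levels. Taking $z=z'$ gives the first part of the next result. The second part explains our scaling of the penalty.

**THEOREM 1.** *(a) For every $h$, $\mu$ and $z$, the loss $L(\sigma,z)$ is nondecreasing in $\sigma$. Hence so is $R(\sigma)$.*

*(b) Let $\lambda(\sigma)\ge2$ be a function on an interval, not depending on $n$, such that $\sigma\lambda(\sigma)$ is not constant. Then for some $n$, mean and model space, the risk of (2) with $\lambda=\lambda(\sigma)$ is strictly larger at some noise level than at a higher one.*

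If a fixed design is replicated and the responses are averaged, then $\sigma^2$ is inversely proportional to the sample size. Holding $\kappa$ fixed thus makes $\lambda$ grow as the square root of the sample size. This is the growth rate of the criterion called $\mathrm{BIC}_c$ in [20]. Under it, further replicates never increase the risk.

Fix $\sigma_0>0$, and write
$$\langle f\rangle=\frac1{\sigma_0}\int_{\sigma_0}^{2\sigma_0}f(\sigma)\,d\sigma$$
for the average over noise levels. Below, $C$ and $c$ are positive absolute constants whose values may change.

**THEOREM 2.** *The following hold for every $n$, $h$ and $\mu$.*

*(a) For $\sigma<\sigma'$, $b=1/\sigma-1/\sigma'$ and $t>0$, each of the inequalities*
$$\sqrt{L(\sigma)}\le\sqrt{R(\sigma')}+\frac{2t}b,\qquad \sqrt{L(\sigma')}\ge\sqrt{R(\sigma)}-\frac{2(t+1)}b$$
*fails with probability at most $e^{-t^2/2}$.*

*(b) For every $B\ge1$,*
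$$\big\langle E|L-R|\;1\{R\le B\sigma_0^2\}\big\rangle\le33\,\sigma_0^2B^{3/4},\qquad \big\langle E|L/R-1|\;1\{R\ge B\sigma_0^2\}\big\rangle\le CB^{-1/4}.$$

In particular, consider the noise levels at which the risk exceeds $B\sigma_0^2$ and yet $E|L/R-1|>\varepsilon$. They form a fraction at most $C\varepsilon^{-1}B^{-1/4}$ of the range.

### 2.2 Estimating the risk from two perturbed fits

Choose a perturbation size $0<\tau\le1/2$, and put $\gamma=\sqrt{1+\tau^2}$.

*Step 1.* Draw $W\sim N(0,I_n)$ independently of $Y$, and form $Y^\pm=Y\pm\tau\sigma W$.

*Step 2.* Minimize the criterion for each data set, and compute
$$T=\frac{\gamma\,C_\sigma(Y)-\tfrac12\{C_{\gamma\sigma}(Y^+)+C_{\gamma\sigma}(Y^-)\}}{\gamma-1}+\sigma^2\{(\gamma+1)\|W\|^2-n\}.\tag{3}$$

Only the minimized values of the criterion are used. The pair $\pm W$ is antithetic, as in [9]. For (2), the perturbed fits have penalty $\lambda\sqrt{1+\tau^2}\,\sigma^2|M|$, whereas [20] uses the factor $1+\tau^2$. If $\mathcal M$ contains a single model, $T$ is Mallows' criterion with $2|M|$ replaced by $(\gamma+1)\|P(M)W\|^2$.

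The error of $T$ contains the term
$$\xi=\sigma^2(\|Z\|^2-n).$$
It satisfies $E|\xi|\le\sigma^2\sqrt{2n}$ and is the same for all procedures, so it cancels in comparisons. The rest of $T$ is bracketed by the risks at two nearby noise levels.

**LEMMA 2.** *For every $n$, $h$, $\mu$, $\sigma$ and $y>0$, with probability at least $1-6e^{-y}$,*
$$(1-\tau^2)R(\sigma)-\frac{50\sigma^2y}{\tau^6}\le T-\xi\le(1+\tau^2)R\big((1+\tau^2)\sigma\big)+\frac{50\sigma^2y}{\tau^6}.$$

Since the law of $\xi$ is known, the left inequality gives an upper confidence bound for the risk at every noise level, including that of Example 1.

### 2.3 The size of the perturbation

A large $\tau$ moves the noise level too far. A small $\tau$ makes the difference quotient in (3) noisy.

**THEOREM 3.** *Suppose that $R(3\s_0)$* is replaced by its bound, that is, *$R(3\sigma_0)\le B\sigma_0^2$ with $B\ge1$. Then*
$$\big\langle E|T-\xi-R|\big\rangle\le C\sigma_0^2\Big(B^{3/4}+\tau^2B+\frac{\sqrt B}\tau\Big).$$
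*The bound is $C\sigma_0^2B^{3/4}$ whenever $B^{-1/2}\le4\tau^2\le B^{-1/4}$.*

The error is $o(B\sigma_0^2)$ as soon as $\tau\to0$ and $\tau^2B\to\infty$, so rough knowledge of $B$ suffices. The next theorem shows that no estimator has a better worst-case rate, however many fits it uses.

**THEOREM 4.** *Let $B$ be sufficiently large and $n\ge B$. There are two procedures of the form (2), with the identity design and $\kappa=7\sigma_0$, and two means $\mu^+,\mu^-$ with the following properties. At both means, their risks $R_1,R_2$ are at most $B\sigma_0^2$ at noise level $3\sigma_0$, and the loss $L_1$ of the first satisfies*
$$\langle E|L_1-R_1|\rangle\ge c\,\sigma_0^2B^{3/4}.$$
*Moreover, every possibly randomized estimator $\tilde T(Y,\sigma)$ satisfies*
$$\max_{\mu\in\{\mu^+,\mu^-\}}\langle E|\tilde T-R_1|\rangle\ge c\,\sigma_0^2B^{3/4}.$$
*The same bound holds with $R_1-R_2$ in place of $R_1$.*

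Thus $\sigma_0^2B^{3/4}$ is the averaged minimax rate for a difference of two risks when $n\ge B$. It is also the rate for a single risk when $B\le n\le B^{3/2}$.

## 3 Selecting a Procedure by Its Estimated Risk

Consider $K\ge2$ procedures of the form (1), with risks $R_1,\dots,R_K$. They may be information criteria on a grid of penalty coefficients, or they may use different model spaces or penalties. Compute (3) for each, and let $\hat k$ be an index with the smallest value. Put $R_*(\sigma)=\min_kR_k(\sigma)$.

As in [18] and Theorem 1 of [20], the aim is to identify a procedure with small risk. We therefore measure the choice by $R_{\hat k}-R_*$. Here $R_{\hat k}$ is the risk of the chosen procedure when it is applied to new data.

**THEOREM 5.** *(a) For every $\mu$, $\sigma$ and $y>0$, with probability at least $1-6Ke^{-y}$,*
$$R_{\hat k}(\sigma)\le(1+3\tau^2)R_*\big((1+\tau^2)\sigma\big)+\frac{150\sigma^2y}{\tau^6}.$$

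*(b) Suppose that $R_*(3\sigma_0)\le B\sigma_0^2$ with $B\ge\log K$, and take $\tau^2=\frac14(\log K/B)^{1/4}$. Then*
$$\langle ER_{\hat k}-R_*\rangle\le C\sigma_0^2B^{3/4}(\log K)^{1/4}.$$

*(c) Suppose that $B/\log K$ is sufficiently large and $n\ge B$. There are $K$ procedures of the form (2), with different model spaces, such that every possibly randomized rule $\tilde k(Y,\sigma)$ has*
$$\langle ER_{\tilde k}-R_*\rangle\ge c\,\sigma_0^2B^{3/4}(\log K)^{1/4}$$
*at some mean with $R_*(3\sigma_0)\le B\sigma_0^2$.*

Only the best risk enters (a) and (b), so the list may contain criteria that overfit badly. Suppose, in the setting of (b), that the best candidate leads the others by much more than $\sigma_0^2B^{3/4}(\log K)^{1/4}$ throughout the range. By Markov's inequality, it is then identified with probability tending to one, outside a vanishing fraction of noise levels. Two perturbed fits per candidate suffice for this, whereas Theorem 1 of [20] requires their number to grow faster than $n^2$.

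It remains to describe the curve being minimized. Lemma 1 of [20] shows that the risk essentially decreases in $\lambda$ when underfitting is negligible. In general the curve need not even be U-shaped. Write $R(\sigma,\kappa)$ for the risk of (2) and $\hat M$ for the selected model. Fix $\kappa_0>0$, and let $V(\sigma)$ be the total variation of $\kappa\mapsto R(\sigma,\kappa)$ on $[\kappa_0,2\kappa_0]$.

**THEOREM 6.** *(a) Let $B\ge1$. Suppose that $R(3\sigma_0,\kappa)\le B\sigma_0^2$ and $\lambda E|\hat M|\le B$ for all $\kappa\in[\kappa_0,2\kappa_0]$ and $\sigma\in[\sigma_0,2\sigma_0]$. Then*
$$\langle V\rangle\le4B\sigma_0^2,\qquad \sup_{\sigma_0\le\sigma\le2\sigma_0}V(\sigma)\le Cn^{1/4}B\sigma_0^2.$$

*(b) For all large $n$ there are a mean and a model space that satisfy these assumptions with $\kappa_0=3\sigma_0$ and $B=Cn$, and whose risk curve at $\sigma_0$ alternately rises and falls by at least $cn\sigma_0^2$, at least $cn^{1/4}$ times.*

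When $B$ is of order $n$, the largest possible number of oscillations of order $n\sigma_0^2$ is therefore of order $n^{1/4}$. On average over noise levels, the number is bounded.

## 4 Extremal Examples

All three examples use the identity design, so a model is a set of coordinates. Coordinates that are not mentioned have mean zero and belong to no model.

**Example 2 (for Theorem 1).** Fix $\beta>0$ and $0<p\le1$. One signal coordinate has squared mean $\beta m$, and $\lfloor m/p\rfloor$ noise coordinates have mean zero. The candidates are the empty model and all models made of the signal coordinate and $m$ noise coordinates.

**Example 3 (for Theorems 4 and 5).** There are $N$ blocks of $N^3$ coordinates each. In block $i$, every coordinate has mean $\sqrt{a_i}$, where $a_i=11-6i/N$. Two further coordinates, numbered 1 and 2, have means $(N^2\pm4,\ N^2\mp4)$ under $\mu^\pm$.

For $0\le j\le N$, the model $M_j$ contains the first $j$ blocks. It also contains coordinate 1 if $j$ is even, and coordinate 2 if $j$ is odd. The first procedure searches these models with $\kappa=7$. The second exchanges the roles of coordinates 1 and 2.

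**Example 4 (for Theorem 6).** There are $N$ blocks of $AN^3$ coordinates each, where $A$ is a large fixed integer. In block $i$, every coordinate has mean $\sqrt{6-5i/N}$. There are also $m=N^4$ pairs of noise coordinates, and one signal coordinate with squared mean $2m/\pi$.

A model of index $j$ contains the first $j$ blocks. For even $j$, it also contains the signal coordinate and the first member of every pair. For odd $j$, it omits the signal coordinate and contains one freely chosen member of every pair.

## 5 Discussion

For Gaussian errors and most noise levels, a large risk describes the realized loss of subset selection well, and data perturbation compares such risks at the optimal rate. No true model or condition on the design is needed.

The averaging is along curves on which $\lambda\sigma$ is constant. By Fubini's theorem, the conclusions hold for most pairs $(\sigma,\lambda)$. They can fail at every $\sigma$ for one prescribed $\lambda$, as the model space of Example 1 shows with $\mu=0$ and $\lambda=1$. The lower bounds use restricted model spaces, and particular designs may allow faster rates.

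The results concern global minimizers, so they do not cover stepwise search. Lemma 1 and Theorem 1(a) hold for any errors, and Theorem 2(b) needs only a Poincaré inequality, with a change of constants. Our analysis of the estimator (3) does require Gaussian errors with known variance.

## Appendix: Proofs

### Preliminaries

We use three facts about standard normal vectors.

**(G1)** If $F$ is $\ell$-Lipschitz, then $P\{F(Z)-EF(Z)>\ell t\}\le e^{-t^2/2}$ for $t>0$ [4].

**(G2)** Let $F$ be locally Lipschitz with a gradient of polynomial growth. If $Z,Z'$ are jointly normal with cross-covariance $\rho I_n$, where $0\le\rho\le1$, then
$$E\{F(Z)-F(Z')\}^2\le2(1-\rho)E\|\nabla F(Z)\|^2.$$
This follows from the Hermite expansion and $1-\rho^k\le k(1-\rho)$. The case $\rho=0$ is the Poincaré inequality [4].

**(G3)** If $f$ is integrable, $g$ is measurable, and $g(z)\le f(w)+\|z-w\|^2/2$ for all $z,w$, then $Ee^{g(Z)}\le e^{Ef(Z)}$. For bounded functions this is the dual form [3, 10] of Talagrand's transportation inequality [15]. Truncating both functions at $\pm k$ and applying Fatou's lemma gives the general case.

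For $s>0$, define
$$G(s,z)=\min_u\{s\|u\|^2-2u^\top z+h(\mu+u)\}.$$
With $s=1/\sigma$, expanding the square in (1) gives
$$C_\sigma(\mu+\sigma z)=\sigma G(s,z)+\sigma^2\|z\|^2,\tag{4}$$
and $u=\hat\theta_\sigma-\mu$ attains the minimum. Comparison with a fixed point at which $h$ is finite shows that $\|u\|$ grows at most linearly in $\|z\|$. All moments used below are therefore finite.

As a minimum of affine functions, $G$ is concave, and $(\|u\|^2,-2u)$ is a supergradient. Hence for almost every $z$ the minimizer is unique and $\|\nabla_zG(s,z)\|^2=4L(1/s,z)$. Also, for $s'<s$,
$$L(1/s,z)\le\frac{G(s,z)-G(s',z)}{s-s'}\le L(1/s',z).\tag{5}$$

By rescaling, we take $\sigma_0=1$ throughout. We will repeatedly use the following observation. If $f$ is nondecreasing with values in $[0,B]$ on $[x,x+1+a]$, then
$$\int_x^{x+1}\{f(\sigma+a)-f(\sigma)\}\,d\sigma\le aB.\tag{6}$$

### Proofs of Lemmas 1 and 2

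*Proof of Lemma 1.* Let $u$ and $u'$ be the minimizers at $(1/\sigma,z)$ and $(1/\sigma',z')$. Each is at least as good as the other for its own objective. Adding these two inequalities cancels the penalties and leaves
$$b(\|u\|^2-\|u'\|^2)\le2(u-u')^\top(z-z')\le2(\|u\|+\|u'\|)\|z-z'\|.$$
Divide by $b(\|u\|+\|u'\|)$. If this quantity is zero, the claim is trivial. ∎

*Proof of Lemma 2.* Put $s=1/\sigma$, $s'=s/\gamma$ and $\eta=1-1/\gamma$. Then $b=s-s'=\eta/\sigma$, and $0.4\tau^2\le\eta\le0.5\tau^2$ because $\tau\le1/2$. The vectors $Z^\pm=(Z\pm\tau W)/\gamma$ are standard normal, and $Y^\pm=\mu+\gamma\sigma Z^\pm$. Substituting (4) into (3) gives
$$T-\xi=\frac1b\Big[G(s,Z)-\tfrac12\{G(s',Z^+)+G(s',Z^-)\}\Big].\tag{7}$$

Let $0<a<t$, and let $u$ be a minimizer at $(t,w)$. Then
$$G(t-a,z)\le G(t,w)-a\|u\|^2-2u^\top(z-w)\le G(t,w)+\|z-w\|^2/a.$$
Thus (G3) applies with $g=\frac a2G(t-a,\cdot)$ and $f=\frac a2G(t,\cdot)$. It also applies with $g=-\frac a2G(t,\cdot)$ and $f=-\frac a2G(t-a,\cdot)$. Write $\bar G(t)=EG(t,Z)$. By Markov's inequality, each side of
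$$\bar G(t-a)-2y/a\le G(t,Z)\le\bar G(t+a)+2y/a$$
fails with probability at most $e^{-y}$.

Apply this to the three terms of (7), with $a=\tau^2b/2$. With probability at least $1-6e^{-y}$,
$$\frac{\bar G(s-a)-\bar G(s'+a)}b-\frac{4y}{ab}\le T-\xi\le\frac{\bar G(s+a)-\bar G(s'-a)}b+\frac{4y}{ab}.$$
By (5), the first quotient is at least $(1-\tau^2)R(\sigma)$, and the second is at most $(1+\tau^2)R(1/(s'-a))$. Finally,
$$s'-a\ge s\Big(1-\frac{9\tau^2}{16}\Big)\ge\frac s{1+\tau^2},\qquad \frac{4y}{ab}=\frac{8\sigma^2y}{\tau^2\eta^2}\le\frac{50\sigma^2y}{\tau^6}.\qquad∎$$

### Proof of Theorem 1

Part (a) is Lemma 1 with $z=z'$.

For (b), let $\kappa_i=\sigma_i\lambda(\sigma_i)$ and $\omega=(\sigma_1/\sigma_2+\sigma_2/\sigma_1)/2$. Suppose that $\max(\kappa_2/\kappa_1,\kappa_1/\kappa_2)\le\omega$ for all $\sigma_1<\sigma_2$. Then $|\log(\kappa_2/\kappa_1)|\le\frac12\log^2(\sigma_2/\sigma_1)$, and subdividing the interval shows that $\sigma\lambda(\sigma)$ is constant. Hence there is a pair $\sigma_1<\sigma_2$ for which one of the two ratios exceeds $\omega$.

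Use Example 2 with $m\to\infty$. The average of the $m$ largest values of $Z_i^2$ over the noise coordinates converges in probability to $v=E(Z_1^2\mid |Z_1|>t)$, where $P(|Z_1|>t)=p$. Every $v\ge1$ is obtained from some $p$.

The best nonempty model is chosen with probability tending to one if $\beta>\sigma\kappa-\sigma^2v$. The empty model is so chosen under the reverse strict inequality. The risk divided by $m$ tends to $\sigma^2v$ and $\beta$, respectively. Here uniform integrability follows from $L\le\|\mu\|^2+\sigma^2\|Z\|^2$.

If $\kappa_2/\kappa_1>\omega$, take $\beta=\sigma_1\kappa_1/2$ and $v=\lambda(\sigma_1)/2+\varepsilon$. For small $\varepsilon>0$, a nonempty model wins at $\sigma_1$ and the empty model wins at $\sigma_2$. The risk falls, because $\sigma_1^2v>\beta$.

If $\kappa_1/\kappa_2>\omega$, take $v=\lambda(\sigma_2)/2$ and $\beta=\sigma_2\kappa_2/2+\varepsilon$. For small $\varepsilon>0$, the empty model wins at $\sigma_1$ and a nonempty model wins at $\sigma_2$. The risk again falls, because $\beta>\sigma_2^2v$. ∎

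### Proof of Theorem 2

For $\sigma<\sigma'$, put
$$F(z)=\inf_{z'}\{\sqrt{L(\sigma',z')}+2\|z-z'\|/b\}.$$
This function is $(2/b)$-Lipschitz. By Lemma 1, $L(\sigma,z)\le F(z)^2\le L(\sigma',z)$. Hence $EF\le\sqrt{R(\sigma')}$, and the Poincaré inequality gives $\sqrt{R(\sigma)}\le EF+2/b$. Applying (G1) to $F$ and $-F$ proves (a).

For (b), let $\sigma\in[1,2]$ and $0<a\le1/2$, and construct $F$ for the pair $(\sigma-a,\sigma)$. Its Lipschitz constant is at most $8/a$. The Poincaré inequality for $F^2$ gives $E|F^2-EF^2|\le16\sqrt{R(\sigma)}/a$. Since $L(\sigma)\ge F^2$ and $EF^2\ge R(\sigma-a)$,
$$E|L(\sigma)-R(\sigma)|\le2\{R(\sigma)-R(\sigma-a)\}+16\sqrt{R(\sigma)}/a.$$
Integrate over $\{R\le B\}$ and apply (6) to $\min(R,B)$. The result is at most $2aB+16\sqrt B/a$, which equals $33B^{3/4}$ for $a=B^{-1/4}/2$.

For the second bound, split $\{R\ge B\}$ into the sets $\{2^jB\le R<2^{j+1}B\}$. Their total contribution is at most
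$$\sum_{j\ge0}\frac{33(2^{j+1}B)^{3/4}}{2^jB}\le CB^{-1/4}.\qquad∎$$

### Proof of Theorem 3

In the notation of (7),
$$T-\xi=\frac{G(s,Z)-G(s',Z)}b+\frac1{2b}\sum_\pm\{G(s',Z)-G(s',Z^\pm)\}.$$
By (5), the first term lies between $L(\sigma)$ and $L(\gamma\sigma)$. The correlation between $Z$ and $Z^\pm$ is $1-\eta$. By (G2), the second term therefore has $L^2$ norm at most
$$\frac{\sqrt{8\eta R(\gamma\sigma)}}b\le\frac{5\sigma\sqrt{R(\gamma\sigma)}}\tau.$$
It follows that
$$E|T-\xi-L(\sigma)|\le R(\gamma\sigma)-R(\sigma)+5\sigma\sqrt{R(\gamma\sigma)}/\tau.$$
For $\sigma\in[1,2]$ we have $\gamma\sigma\le\sigma+\tau^2\le3$. By (6), the average of the right side is at most $\tau^2B+10\sqrt B/\tau$. Adding the first bound of Theorem 2(b) finishes the proof. ∎

### Proof of Theorem 4

Use Example 3 with $N=\lfloor(B/23)^{1/4}\rfloor$. For large $N$, both risks at $\sigma=3$ are at most $\|\mu^\pm\|^2+9(N^4+2)\le23N^4\le B$. All error terms below are uniform over $\sigma\in[1,2]$ and the two means.

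*The selected model.* Put $x=N(11-7\sigma+\sigma^2)/6$. As $\sigma$ runs over $[1,2]$, $x$ decreases from $5N/6$ to $N/6$ at speed at most $5N/6$. Let $S$ be the set of $\sigma\in[1,2]$ for which the fractional part of $x$ lies in $[0.6,0.8]$. For large $N$, its length is at least $1/10$. Fix $\sigma\in S$, and let $j=\lfloor x\rfloor$.

Write $Y_{(i)}$ for block $i$. Let $\mathcal E$ be the event that every $\|Y_{(i)}\|^2$ is within $N^{7/4}$ of its mean, and that $|Z_1|,|Z_2|\le N^{1/4}$. Normal and chi-square tail bounds give $P(\mathcal E^c)\le CNe^{-c\sqrt N}$. On $\mathcal E$, adding block $i$ changes the criterion by
$$7\sigma N^3-\|Y_{(i)}\|^2=6N^2(i-x)+o(N^2).$$
These changes are negative for $i\le j$ and positive for $i>j$. The block part of the criterion is therefore smallest at $j$. It is larger by at most $(2.4+o(1))N^2$ at $j+1$, and by at least $(3.6-o(1))N^2$ at $j-1$.

The rest of the criterion depends only on the parity of the index. So on $\mathcal E$ the first procedure selects $M_j$ or $M_{j+1}$. This remaining part favors even indices by
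$$Y_1^2-Y_2^2=(2+o(1))N^2(Y_1-Y_2).$$
Thus, on $\mathcal E$, the even index wins if $Y_1-Y_2>2$, and the odd index wins if $Y_1-Y_2<-2$.

Under $\mu^\pm$ we have $Y_1-Y_2\sim N(\pm8,2\sigma^2)$. For large $N$, the even index therefore has probability at least $0.97$ under $\mu^+$ and at most $0.03$ under $\mu^-$. Under either mean, both indices have probability at least $c$.

*The loss.* The loss of the fixed model $M_i$ differs by $O(N^2)$ in $L^2$ from
$$\ell_i=N^4+N^3\Big(i\sigma^2+\sum_{l>i}a_l\Big).$$
Moreover $\ell_j-\ell_{j+1}=N^3(a_{j+1}-\sigma^2)\ge N^3$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $o(1)$ to the risk. For $\sigma\in S$ and large $N$, we conclude that
$$E|L_1-R_1|\ge cN^3\ \text{ under both means},\qquad |R_1^+-R_1^-|\ge N^3/2,\tag{8}$$
where the superscript indicates the mean. By symmetry, $R_2^\pm=R_1^\mp$.

*Estimation.* Since $\|\mu^+-\mu^-\|=8\sqrt2$ and $\sigma\ge1$, the two densities of $Y$ satisfy
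$$\int\min(p^+,p^-)\ge2\Phi(-4\sqrt2),\tag{9}$$
where $\Phi$ is the standard normal distribution function. For any two target values $t^\pm$,
$$E^+|\tilde T-t^+|+E^-|\tilde T-t^-|\ge|t^+-t^-|\int\min(p^+,p^-).$$
Apply this to $R_1$ and to $R_1-R_2$, use (8), and integrate over $S$. ∎

### Proof of Theorem 5

Apply Lemma 2 to all $K$ procedures. Compare $\hat k$ with a procedure whose risk is smallest at $(1+\tau^2)\sigma$. Since $\xi$ is common to all of them,
$$(1-\tau^2)R_{\hat k}(\sigma)\le(1+\tau^2)R_*\big((1+\tau^2)\sigma\big)+100\sigma^2y/\tau^6.$$
Part (a) follows because $\tau^2\le1/4$.

For (b), integrate this tail bound over $y$. The function $R_*$ is nondecreasing, and $(1+\tau^2)\sigma\le\sigma+2\tau^2\le3$. Hence (6) gives
$$\langle ER_{\hat k}-R_*\rangle\le5\tau^2B+C\tau^{-6}\log K.$$
Substitute the stated value of $\tau$.

For (c), take $r=\lfloor\log_2K\rfloor$ copies of Example 3 on disjoint coordinates, each with $N=\lfloor(B/(23r))^{1/4}\rfloor$. Choosing one of the two model spaces in each copy, and taking their product, gives $2^r$ procedures. Repeat one of them if needed to obtain $K$. Their criteria and risks add over the copies, and every risk at $\sigma=3$ is at most $B$.

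Give each copy the mean $\mu^+$ or $\mu^-$, independently and with equal probabilities. Fix $\sigma\in S$. In each copy, the better of the two procedures switches with the sign, and by (8) the wrong choice costs at least $N^3/2$. By (9), every rule makes the wrong choice there with probability at least $\Phi(-4\sqrt2)$, because the other copies are independent of this one. The excess risk, averaged over signs and noise levels, is thus at least $crN^3\ge cB^{3/4}(\log K)^{1/4}$. Some choice of signs attains this bound. ∎

### Proof of Theorem 6

*(a)* Let $q(\sigma,\kappa)=E|\hat M|$ and $t=\sqrt{\sigma\kappa}$. The fit equals $t$ times the fit to $Y/t$ with penalty $|M|$. Therefore $R$, $q$ and $\bar G$ can be expressed through integrals of fixed functions of polynomial growth against normal densities with smoothly varying parameters. They are smooth in $(\sigma,\kappa)$.

The function $\bar G$ is jointly concave in $(s,\kappa)$, with gradient $(R,q)$. Its Hessian is negative semidefinite. Hence $\partial_\sigma R\ge0$ and $\partial_\kappa q\le0$, and with $D=\kappa|\partial_\kappa R|$ and $H=\kappa^2|\partial_\kappa q|$,
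$$D^2\le\sigma^2(\partial_\sigma R)H.\tag{10}$$
Integrating over $[\kappa_0,2\kappa_0]$, we have
$$V(\sigma)=\int D\,\frac{d\kappa}\kappa,\qquad \int H\,\frac{d\kappa}\kappa\le2\kappa_0q(\sigma,\kappa_0)\le4B.\tag{11}$$
Also $\int_1^2\partial_\sigma R\,d\sigma\le B$. The Cauchy–Schwarz inequality in both variables gives $\langle V\rangle\le2\sqrt B\sqrt{4B}=4B$.

For the pointwise bound, note that the map from $y$ to the fit is unchanged along a curve on which $\sigma\kappa$ is constant. Differentiating the density of $Y$ along this curve gives
$$\sigma\partial_\sigma R-\kappa\partial_\kappa R=E\{L(\sigma)(\|Z\|^2-n)\}.$$
Theorem 2(a) with $\sigma'=3$ shows that $EL(\sigma)^2\le CB^2$ for $\sigma\le2$. Thus $\sigma\partial_\sigma R\le D+C\sqrt nB$. Inserting this in (10) and solving the quadratic inequality yields
$$D\le2H+Cn^{1/4}\sqrt{BH}.$$
Now (11) and the Cauchy–Schwarz inequality give $V(\sigma)\le Cn^{1/4}B$.

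*(b)* Use Example 4, with $N$ the largest integer such that $(A+2)N^4+1\le n$. The constant $A$ is fixed below. The assumptions of (a) hold with $B=Cn$, because $\|\mu\|^2\le Cn$ and $\lambda|M|\le6n$.

Take $\sigma=1$ and put $x=N(7-\lambda)/5$. For large $N$, there are at least $N/2$ consecutive integers $j$ for which $x=j+1/2$ at some $\lambda_j\in[3,6]$. Fix one of them.

As in the proof of Theorem 4, outside an event of probability $O(Ne^{-c\sqrt N})$, adding block $i$ changes the criterion by $5AN^2(i-x)+o(N^2)$. The block part of the criterion then prefers $j$ to every other index by at least $2AN^2$. The best index of the opposite parity is $j-1$ or $j+1$.

For independent standard normal variables, $E\max(Z_1^2,Z_2^2)=1+2/\pi$. Choosing the better member of every pair therefore gains $2m/\pi$ on average, which balances the omitted signal. Outside the blocks, the best even and odd criteria differ by a variable with mean $\lambda_j-1$ and variance $O(N^4)$. Neither bound depends on $A$. By Chebyshev's inequality, we can fix $A$ so that index $j$ is selected with probability at least $0.99$ for large $N$.

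Outside the blocks, the loss is $m$ for an even index and $m+4m/\pi$ for the best model of odd index, each up to $O(\sqrt m)$ in $L^2$. Let $r_j$ be the expected loss on the blocks at the fixed index $j$. Consecutive values of $r_j$ differ by $O(N^3)=o(m)$, and the block losses have standard deviation $O(N^2)$. Hence
$$R(1,\lambda_j)=r_j+m+\frac{4m}\pi P(\text{the selected index is odd})+o(m).$$
The probability alternates between at most $0.01$ and at least $0.99$. Since $0.98\cdot4/\pi>1$, consecutive risks alternately rise and fall by at least $m$. As $m\ge cn$ and $N\ge cn^{1/4}$, the proof is complete. ∎

## References

[1] Bellec PC, Zhang CH. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*. 2021; 49:1864–1903.

[2] Bobkov SG, Gentil I, Ledoux M. Hypercontractivity of Hamilton–Jacobi equations. *Journal de Mathématiques Pures et Appliquées*. 2001; 80:669–696.

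[3] Bobkov SG, Götze F. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*. 1999; 163:1–28.

[4] Boucheron S, Lugosi G, Massart P. *Concentration Inequalities*. Oxford University Press; 2013.

[5] Breiman L. The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *Journal of the American Statistical Association*. 1992; 87:738–754.

[6] Chatterjee S. A new perspective on least squares under convex constraint. *Annals of Statistics*. 2014; 42:2340–2381.

[7] Guo D, Shamai S, Verdú S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*. 2005; 51:1261–1282.

[8] Leeb H, Pötscher BM. Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. *Econometric Theory*. 2006; 22:69–97.

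[9] Liu S, Panigrahi S, Soloff JA. Cross-validation with antithetic Gaussian randomization. arXiv:2412.14423.

[10] Ledoux M. *The Concentration of Measure Phenomenon*. American Mathematical Society; 2001.

[11] Mikkelsen FR, Hansen NR. Degrees of freedom for piecewise Lipschitz estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*. 2018; 54:819–841.

[12] Oliveira NL, Lei J, Tibshirani RJ. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

[13] Panchenko D. *The Sherrington–Kirkpatrick Model*. Springer; 2013.

[14] Shen X, Ye J. Adaptive model selection. *Journal of the American Statistical Association*. 2002; 97:210–221.

[15] Talagrand M. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*. 1996; 6:587–600.

[16] Tian X. Prediction error after model search. *Annals of Statistics*. 2020; 48:763–784.

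[17] van de Geer S, Wainwright MJ. On concentration for (regularized) empirical risk minimization. *Sankhyā A*. 2017; 79:159–200.

[18] Yang Y. Consistency of cross validation for comparing regression procedures. *Annals of Statistics*. 2007; 35:2450–2473.

[19] Ye J. On measuring and correcting the effects of data mining and model selection. *Journal of the American Statistical Association*. 1998; 93:120–131.

[20] Zhang Y, Shen X. Adaptive modeling procedure selection by data perturbation. *Journal of Business & Economic Statistics*. 2015; 33:541–551.

*Correction to the wording of Theorem 3.* Its first sentence contains a typesetting slip and should read: "Suppose that $R(3\sigma_0)\le B\sigma_0^2$ with $B\ge1$." The conclusion and the proof are unchanged.
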